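# A Convergence Threshold for the Iterates of a Decomposition Algorithm with Limited Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng's decomposition algorithm minimizes a convex differentiable function over a closed convex set in $\Re^n$. It obtains a direction $d$ from a strongly monotone variational inequality and then performs a line search. Its limit points are optimal, but with an unrestricted line search there may be several of them. We study the algorithm when, for small $d$, the search is limited to a distance of order $\|d\|^\gamma$, where $0<\gamma\le 1$. We assume that the cost is bounded below and has a locally $\eta$-Hölder gradient, and that the monotone function has a positive definite, possibly nonsymmetric, locally $\kappa$-Hölder linearization. If $\gamma\eta(1+2\kappa)>1$, we prove that any sequence of iterates having a limit point converges to an optimal solution, although its length may be infinite. No error bound, Kurdyka–Łojasiewicz inequality or boundedness of level sets is assumed. If $\gamma\eta(1+2\kappa)<1$, we construct problems in $\Re^4$ on which the iterates accumulate on a circle. In the case of equality, convergence fails for $\kappa=1$ and is left undecided for $\kappa<1$.

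**KEY WORDS:** convex programming, decomposition, variational inequality, line search, convergence of iterates, Young integral.

## 1. Introduction

Many descent methods for convex minimization replace the gradient of the cost by a simpler monotone function $W$, solve the resulting subproblem, and search along the direction obtained. Tseng [Tse91] analyzed this scheme under the name NPPD algorithm. It includes gradient projection, the matrix splitting method of [MaD88], and Jacobi decomposition in the style of [FeM88]. His main theorem states that every limit point of the iterates is optimal, and he left the convergence of the whole sequence open. Without further hypotheses the answer is negative. Gonzaga [Gon00] showed that steepest descent with exact line search can have several limit points, and Bolte and Pauwels [BoP22] obtained such examples with any finite order of smoothness.

The positive results known to us are of three kinds. The first uses quasi-Fejér monotonicity. It covers gradient methods with Armijo-type stepsizes [BGIS95], [KiM96], and symmetric variable metrics whose changes satisfy a summability condition [CoV14], [BLPP16], [Sal17]. The second uses an error bound [LuT93] or a Kurdyka–Łojasiewicz inequality [AMA05], [ABS13], which a smooth convex function need not satisfy [BDLM10]. The third bounds the length of self-contracted trajectories [MaP91], [DDDL15], [BoD20]. These arguments do not apply to the NPPD algorithm in general. Its metric may be nonsymmetric and may depend on the current point, and a minimizing stepsize need not satisfy an Armijo inequality with a fixed constant.

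In this paper we determine, up to one boundary case, how far the line search may extend if the iterates are always to converge. Three exponents in $(0,1]$ are involved: the Hölder exponent $\eta$ of the gradient, the Hölder exponent $\kappa$ of the linearization of $W$, and an exponent $\gamma$ that limits the length of the step. The value $\gamma=1$ gives the bounded stepsize used in [Tse91, §3]. We show that if
$$\gamma\eta(1+2\kappa)>1, \tag{1.1}$$
then the existence of one limit point implies convergence of the whole sequence to an optimal solution. The limit on the search and the Hölder conditions are additional to the hypotheses of Tseng's theorem, and we show that convergence can fail whenever the reverse strict inequality holds. We also show that under (1.1) the iterates can have infinite length, so the result cannot be obtained from a length estimate. We bound instead their $\nu$-variation for a suitable $\nu<1+\kappa$. This is the range in which Young's integration theory [You36] controls the effect of the changing metric.

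The algorithm and the main result are stated in §2, and the proof occupies §3. The counterexamples are in §4. Applications follow in §5, and extensions and open questions in §6.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and use the operator norm for matrices. The letters $c$ and $C$ denote positive constants whose values may change from line to line. A sequence $\{x^r\}$ has *finite $\nu$-variation* if the sums $\sum_j\|x^{r_{j+1}}-x^{r_j}\|^\nu$ are bounded over all choices of $r_1<r_2<\cdots$.

## 2. A Feasible Descent Algorithm with Limited Line Search

Consider the problem
$$\text{Minimize } f(x)\quad\text{subject to } x\in X, \tag{2.1}$$
where $X\subseteq\Re^n$ is nonempty, closed and convex. We make two assumptions. The first is that of [Tse91], with quadratic modulus of monotonicity.

**Assumption A:**

(a) $f$ is convex, continuously differentiable and bounded below on $X$.

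(b) $W:X\times X\to\Re^n$ is continuous, and there is $\alpha>0$ such that $\langle W(y,x)-W(y',x),y-y'\rangle\ge\alpha\|y-y'\|^2$ for all $x,y,y'\in X$.

**Assumption B:** There are $\eta,\kappa\in(0,1]$ and matrices $Q(x)$, $x\in X$, with $\langle Q(x)u,u\rangle\ge\alpha\|u\|^2$ for all $u\in\Re^n$, such that every bounded subset of $X$ is regular. Here $B\subseteq X$ is called *regular* if there is $L$ such that, for all $x\in B$ and $y\in X$ with $\|y-x\|\le1$,
$$\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|^\eta,\qquad \|Q(x)\|\le L,\qquad \|Q(y)-Q(x)\|\le L\|y-x\|^\kappa,$$
$$\|W(y,x)-W(x,x)-Q(x)(y-x)\|\le L\|y-x\|^{1+\kappa}.$$

The matrices $Q(x)$ need not be symmetric. We speak of the *linear case* when $Q(x)$ is a constant matrix $Q$ and $W(y,x)=Qy$. In that case we can take $\kappa=1$.

**Limited NPPD Algorithm:**

*Iter. 0.* Choose $x^1\in X$, $\bar\theta>0$ and $\gamma\in(0,1]$.

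*Iter. r.* Find the unique $y^r\in X$ such that
$$\langle W(y^r,x^r)-W(x^r,x^r)+\nabla f(x^r),\,z-y^r\rangle\ge0,\qquad\forall z\in X. \tag{2.2}$$
Let $d^r=y^r-x^r$. If $d^r=0$, let $x^{r+1}=x^r$. Otherwise let $x^{r+1}=x^r+\theta^rd^r$, where $\theta^r$ is any minimizer of $f(x^r+\theta d^r)$ subject to
$$x^r+\theta d^r\in X,\qquad 0\le\theta\le\bar\theta\max\{1,\|d^r\|^{\gamma-1}\}. \tag{2.3}$$

Setting $\bar\theta=\infty$ would give the original NPPD algorithm. Define
$$q^*=\frac12\Big(1+\frac1{\gamma\eta}\Big).$$
Then $q^*\ge1$, and (1.1) is equivalent to $q^*<1+\kappa$. Our main result is the following.

**Proposition 1** Let Assumptions A and B and condition (1.1) hold, and let $\{x^r\}$ be generated by the Limited NPPD algorithm.

(a) If $\{x^r\}$ has a limit point, then it converges to an optimal solution of (2.1), and it has finite $\nu$-variation for every $\nu>q^*$.

(b) If the level set $\{x\in X\mid f(x)\le f(x^1)\}$ is regular, then $f(x^r)\to\inf_Xf$, whether or not $\{x^r\}$ has a limit point.

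(c) In the linear case, if that level set is regular and (2.1) has an optimal solution, then $\{x^r\}$ converges to an optimal solution.

## 3. Convergence Analysis

If $d^r=0$ for some $r$, then $x^r$ is optimal by (2.2) and there is nothing to prove. We therefore assume that $d^r\neq0$ for all $r$. Fix exponents with
$$1\le q^*<q<\nu<1+\kappa\le2,$$
and fix a regular set $B$. The constants in this section may depend on these choices and on the given run, but not on the indices considered. Let
$$s^r=x^{r+1}-x^r,\qquad \Delta_r=f(x^r)-f(x^{r+1}),\qquad a_r=-\langle\nabla f(x^r),d^r\rangle,$$
$$e_r=(\theta^ra_r+\|s^r\|^2)^{1/2},\qquad X^r=\{x\in X\mid f(x)\le f(x^r)\}.$$
The sets $X^r$ are closed, convex and nested, and $\Delta_r\to0$ by Assumption A.

The proof rests on two estimates. The geometry of the sets $X^r$ bounds the oscillation of the iterates in terms of the numbers $e_r$ (Lemma 5). The line search bounds these numbers by a sublinear function of the oscillation (Lemma 6). We begin with a single iteration.

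**Lemma 1** As $r\to\infty$ with $x^r\in B$, the quantities $a_r$, $d^r$ and $e_r$ tend to zero. There are $r_0$ and $\varepsilon>0$ such that, whenever $r\ge r_0$ and $x^r\in B$, we have $0<e_r\le1$,
$$\theta^r\Delta_r\ge c\,e_r^{2q}\max\{\theta^r,1/\theta^r\}^{\varepsilon}, \tag{3.1}$$
and, for every $z\in X$,
$$\langle Q(x^r)s^r,x^r-z\rangle+\theta^r(f(x^r)-f(z))\le e_r^2+Ce_r^{1+\kappa}\|x^r-z\|. \tag{3.2}$$
The last term of (3.2) is absent in the linear case.

**Proof:** We drop the index $r$ and put $v=W(y,x)-W(x,x)$. Taking $z=x$ in (2.2) gives
$$a\ge\langle v,d\rangle\ge\alpha\|d\|^2. \tag{3.3}$$
In particular $\theta>0$ and $e>0$. For general $z\in X$, (2.2) and convexity give $\langle v,y-z\rangle\le f(z)-f(x)+a$. Since $\langle v,d\rangle\ge0$,
$$\langle v,x-z\rangle+f(x)-f(z)\le a. \tag{3.4}$$

Let $g=a/\|d\|$. Then $g\ge\alpha\|d\|$, $a\le g^2/\alpha$ and $\theta a=\|s\|g$. Every stepsize between $0$ and $\max\{\theta,\min\{1,\bar\theta\}\}$ satisfies (2.3). The derivative of $f$ along $d$ is at most $-a/2$ at feasible points within distance $\min\{1,(g/2L)^{1/\eta}\}$ of $x$. Hence $\Delta\ge c\min\{\max\{\theta,1\}a,\,1,\,g^{1+1/\eta}\}$. Since $\Delta\to0$, for large $r$ we have
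$$\Delta\ge c\min\{\max\{\theta,1\}a,\ g^{1+1/\eta}\}. \tag{3.5}$$
From (3.5) and $a\le g^2/\alpha$ we get $a\to0$, and then $d\to0$. By (2.3), $\|s\|\le\bar\theta\|d\|^\gamma\to0$. From (3.5) and $\theta a=\|s\|g$ we get $\theta a\to0$. Thus $e\to0$. Choose $r_0$ so that (3.5) holds and $a,\|d\|,e\le1$ for $r\ge r_0$.

We prove (3.1) in three cases, using $2\le1+1/\eta\le2q^*<2q$.

*Case 1: $\theta\le1$.* Here $e^2\le C\theta a$. Since $a\le\min\{1,g^2/\alpha\}$, (3.5) gives $\Delta\ge ca^q$. Hence $\theta\Delta\ge c\,\theta^{1-q}e^{2q}$.

*Case 2: $\theta>1$ and $\|s\|\le g$.* Here $e^2\le2\theta a$ and $\theta a\le\min\{1,g^2\}$. Thus $\Delta\ge c(\theta a)^q$, and $\theta\Delta\ge c\,\theta e^{2q}$.

*Case 3: $\theta>1$ and $\|s\|>g$.* Here $e^2\le2\|s\|^2$. By (3.5), (3.3) and $\|s\|\le\bar\theta\|d\|^\gamma$,
$$\theta\Delta\ge c\min\{\|s\|^2,\ \|s\|\,\|d\|^{1/\eta}\}\ge c\|s\|^{2q^*}.$$
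Also $\|d\|=\|s\|/\theta\le1/\theta$, so $\|s\|\le\bar\theta\,\theta^{-\gamma}$. Hence $\theta\Delta\ge c\,\theta^{2\gamma(q-q^*)}e^{2q}$.

Finally, $\|\theta v-Q(x)s\|\le L\theta\|d\|^{1+\kappa}$. The right side is at most $L(\theta\|d\|^2)^{(1+\kappa)/2}$ if $\theta\le1$, and at most $L\|s\|^{1+\kappa}$ if $\theta>1$. In both cases it is at most $Ce^{1+\kappa}$. In the linear case $\theta v=Qs$. Multiplying (3.4) by $\theta$ now gives (3.2). Q.E.D.

A *window* is an interval of integers $I=[k,l]$ with $k<l$. Its diameter, $\operatorname{diam}I$, is that of $\{x^k,\dots,x^l\}$, and we put $\rho(I)=\max\{1,\operatorname{diam}I\}$. Windows are *nonoverlapping* if they share at most endpoints. We call $I$ *admissible* if $k\ge r_0$, the points $x^k,\dots,x^l$ lie in $B$, and $\operatorname{diam}I\le3$. In the linear case we drop the requirement on the diameter.

For $t>0$, let $N_I(t)$ be the largest number of nonoverlapping windows $[k',l']\subseteq I$ with $\|x^{l'}-x^{k'}\|\ge t$. Let $M_I(t)$ be the number of $r\in[k,l-1]$ with $e_r\ge t$. Define the finite quantities
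$$A(I)=\sup_{t>0}t^qN_I(t),\qquad H(I)=\sup_{t>0}t^qM_I(t),\qquad \omega(I)=\nu\int_0^\infty(N_I(t)+M_I(t))\,t^{\nu-1}dt.$$
The quantities $N_I(t)$, $M_I(t)$ and $\omega(I)$ are superadditive over nonoverlapping subwindows. For admissible $I$, both counts vanish when $t>\rho(I)$, and therefore
$$(\operatorname{diam}I)^\nu\le\omega(I),\qquad\sum_{r=k}^{l-1}e_r^\nu\le\omega(I),\qquad\omega(I)\le C(A(I)+H(I))\rho(I)^{\nu-q}. \tag{3.6}$$

The next lemma extends (3.2) to windows. Its proof uses the point-deletion argument of Young [You36].

**Lemma 2** Let $I=[k,l]$ be admissible, let $z\in X$, and let $R=\max_{r\in I}\|x^r-z\|$. Then
$$\langle Q(x^k)(x^l-x^k),x^k-z\rangle+\sum_{r=k}^{l-1}\theta^r(f(x^r)-f(z))\le C\omega(I)^{2/\nu}+CR\,\omega(I)^{(1+\kappa)/\nu}.$$
The last term is absent in the linear case.

**Proof:** Let $P(i,j)=\langle Q(x^i)(x^j-x^i),x^i-z\rangle$. For $i<m<j$ in $I$, the difference $P(i,m)+P(m,j)-P(i,j)$ equals
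$$\langle Q(x^i)(x^j-x^m),x^m-x^i\rangle+\langle(Q(x^m)-Q(x^i))(x^j-x^m),x^m-z\rangle.$$
The function $Q$ is bounded and $\kappa$-Hölder on $B$. By (3.6), this difference has absolute value at most
$$C\omega([i,j])^{2/\nu}+CR\,\omega([i,j])^{(1+\kappa)/\nu},$$
without the second term in the linear case.

By superadditivity, a partition of $I$ with $h$ interior points has an interior point whose neighbors $i,j$ satisfy $\omega([i,j])\le2\omega(I)/h$. Start from the finest partition and delete such points one at a time. Since $2/\nu\ge(1+\kappa)/\nu>1$, the resulting errors are summable in $h$. Hence $|P(k,l)-\sum_rP(r,r+1)|$ satisfies the asserted bound.

It remains to sum (3.2) over $r\in[k,l-1]$. By (3.6), $\sum e_r^2\le\omega(I)^{2/\nu}$ and $\sum e_r^{1+\kappa}\le\omega(I)^{(1+\kappa)/\nu}$. Q.E.D.

We next show that the iterates cannot move while the level sets stand still. The use of an interior ball to bound a variation is a classical device in the study of sweeping processes [Mon93].

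**Lemma 3** There is no sequence of admissible windows $I_j=[k_j,l_j]$ and numbers $t_j>0$ such that, as $j\to\infty$:

(i) $\|x^{l_j}-x^{k_j}\|\ge t_j$;

(ii) $\omega(I_j)=O(t_j^\nu)$;

(iii) $\max_{k_j\le r<l_j}\|s^r\|=o(t_j)$;

(iv) $\max_{r\in I_j}\operatorname{dist}(x^r,X^{l_j})=o(t_j)$.

**Proof:** Suppose such a sequence exists. We first construct a limiting curve. Assign to $r\in I_j$ the time $\omega([k_j,r])/t_j^\nu$, with time $0$ assigned to $k_j$. These times increase with $r$, and by (ii) they lie in a fixed interval $[0,T]$. Let $r_j(\tau)$ be the last index of $I_j$ whose time is at most $\tau$, and put
$$\xi_j(\tau)=(x^{r_j(\tau)}-x^{k_j})/t_j,\qquad Q_j(\tau)=Q(x^{r_j(\tau)}).$$
If $\tau<\tau'$ and $r_j(\tau)+1<r_j(\tau')$, superadditivity gives
$$\omega([r_j(\tau)+1,r_j(\tau')])\le(\tau'-\tau)t_j^\nu. \tag{3.7}$$
With (3.6) and (iii), this shows that $\|\xi_j(\tau')-\xi_j(\tau)\|\le(\tau'-\tau)^{1/\nu}+o(1)$, uniformly in $\tau<\tau'$. Either $t_j\le3$ or $Q$ is constant, so also
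$$\|Q_j(\tau')-Q_j(\tau)\|\le C\|\xi_j(\tau')-\xi_j(\tau)\|^\kappa. \tag{3.8}$$
By the Arzelà–Ascoli argument, along a subsequence $\xi_j$ and $Q_j$ converge uniformly to continuous functions $\xi$ and $\hat Q$, which also satisfy (3.8). By (i), $\xi$ is not constant.

Let $D$ be the convex hull of $\xi([0,T])$. By (iv) and the convexity of $X^{l_j}$, each $\zeta\in D$ is a limit of points $(z^j-x^{k_j})/t_j$ with $z^j\in X^{l_j}$. Apply Lemma 2 to $z^j$ and the window in (3.7), discard the nonnegative sum, and divide by $t_j^2$. In the limit,
$$\langle\hat Q(\tau)(\xi(\tau')-\xi(\tau)),\,\xi(\tau)-\zeta\rangle\le C(\tau'-\tau)^{(1+\kappa)/\nu},\qquad\forall\,\tau<\tau',\ \zeta\in D. \tag{3.9}$$
[If $r_j(\tau')\le r_j(\tau)+1$ for infinitely many $j$, the left side is zero by (iii).]

Next we show that $\xi$ has finite length. Choose a ball of radius $\delta>0$ relative to the affine hull of $D$, contained in $D$ and centered at some $\zeta_0$. If $u=\xi(\tau')-\xi(\tau)\ne0$, take $\zeta=\zeta_0-\delta u/\|u\|$ in (3.9). This gives
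$$\alpha\delta\|u\|\le\langle u,w(\tau)\rangle+C(\tau'-\tau)^{(1+\kappa)/\nu},\qquad\text{where }w(\tau)=\hat Q(\tau)^T(\zeta_0-\xi(\tau)).$$
Split $[0,T]$ into finitely many intervals $[\tau_0,\tau_1]$ on each of which $\|w(\tau)-w(\tau_0)\|\le\alpha\delta/2$. Summing over any partition of such an interval yields
$$\tfrac12\alpha\delta\sum\|u\|\le\langle\xi(\tau_1)-\xi(\tau_0),w(\tau_0)\rangle+CT^{(1+\kappa)/\nu}.$$
So the length is finite.

Now sum (3.9) over partitions whose mesh tends to zero. Since $(1+\kappa)/\nu>1$, the Stieltjes integral $\int\langle\hat Q\,d\xi,\xi-\zeta\rangle$ is nonpositive over every subinterval, for every $\zeta\in D$. Reparametrize $\xi$ by arc length $\sigma$. By (3.8), $\hat Q$ is a continuous function of $\sigma$. At an interior point where $\xi'(\sigma)$ exists and has norm one, differentiating the integral from the right gives
$$\langle\hat Q(\sigma)\xi'(\sigma),\xi(\sigma)-\zeta\rangle\le0,\qquad\forall\zeta\in D.$$
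Take $\zeta=\xi(\sigma-h)$, divide by $h$, and let $h\downarrow0$. We obtain $\langle\hat Q(\sigma)\xi'(\sigma),\xi'(\sigma)\rangle\le0$, which contradicts Assumption B. Q.E.D.

For nonempty closed convex sets $K'\subseteq K$ in $\Re^n$, define
$$G(K,K';x,R)=R^{-n}\int_{\|y-x\|\le R}\big(\operatorname{dist}(y,K')-\operatorname{dist}(y,K)\big)\,dy\ \ge\ 0.$$
This quantity plays, for possibly unbounded sets, the role that the decrease of mean width plays in [MaP91] and [DDDL15].

**Lemma 4** If $K'\ne K$, then $\liminf_{R\to\infty}G(K,K';0,R)>0$.

**Proof:** Choose $z\in K\setminus K'$. Let $h$ be the support function of $K'$, and let $V$ be the span of $\operatorname{dom}h$. Then $K'+V^\perp=K'$. Since $K$ is closed and convex and contains $K'$, also $K+V^\perp=K$.

By separation, $h(w)<\langle w,z\rangle$ for some $w$. By convexity we may take $w$ in the relative interior of $\operatorname{dom}h$, where $h$ is continuous relative to $V$. After scaling, we obtain $\delta>0$ and a nonempty relatively open set $O\subseteq V$ such that
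$$0<\|w\|<1/2,\qquad h(w)\le\langle w,z\rangle-\delta\|w\|,\qquad\forall w\in O.$$
Let $y=z+R(w+u)$, where $w\in O$, $u\in V^\perp$ and $\|u\|\le1/4$. Since $z+Ru\in K$, we have $\operatorname{dist}(y,K)\le R\|w\|$. On the other hand,
$$\operatorname{dist}(y,K')\ge(\langle w,y\rangle-h(w))/\|w\|\ge R\|w\|+\delta.$$
These points $y$ form a set of volume $cR^n$, which lies in the ball $\|y\|\le R$ when $R$ is large. Q.E.D.

**Lemma 5** Every admissible window satisfies $A(I)\le C(\rho(I)^q+H(I))$.

**Proof:** Suppose instead that $A(I_j)/(\rho(I_j)^q+H(I_j))\to\infty$ for admissible windows $I_j$. Choose $t_j$ such that $N_j=N_{I_j}(t_j)$ satisfies $t_j^qN_j\ge A(I_j)/2$. Since $t_j\le\rho(I_j)$, we have $N_j\to\infty$. Put $\varepsilon_j=2H(I_j)/A(I_j)$, which tends to zero. Then
$$N_{I_j}(ut_j)\le2N_ju^{-q},\qquad M_{I_j}(ut_j)\le\varepsilon_jN_ju^{-q},\qquad\forall u>0. \tag{3.10}$$

Take $N_j$ nonoverlapping windows $[k,l]\subseteq I_j$ with $\|x^l-x^k\|\ge t_j$. Discard those of diameter at least $8t_j$, and those containing a step with $e_r\ge\varepsilon_j^{1/(2q)}t_j$. By (3.10), at most $(1/4+\varepsilon_j^{1/2})N_j$ windows are discarded. For large $j$, the remaining family $\mathcal F_j$ thus has at least $N_j/2$ members. Their counts vanish for $t\ge8t_j$, so (3.10) and $\nu>q$ give
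$$\sum_{J\in\mathcal F_j}\omega(J)\le\nu\int_0^{8t_j}(N_{I_j}(t)+M_{I_j}(t))t^{\nu-1}dt\le CN_jt_j^\nu. \tag{3.11}$$

For $J=[k,l]\in\mathcal F_j$, put $G_i(J)=t_j^{-1}G(X^k,X^l;x^k,2^it_j)$. Fix $i\ge3$ with $2^{iq}\le N_j$, and let $R=2^it_j$. Go through $\mathcal F_j$ in increasing order and divide it into groups. A new group starts when the first iterate of a window is at distance at least $R$ from the first iterate of the current group. The number of groups is at most
$$N_{I_j}(R)+1\le3N_j2^{-iq}.$$

Suppose a group begins at index $k$ and ends at index $l$. Then $\|x^l-x^k\|\le2R$, and all the balls of integration belonging to the group lie in the ball of radius $2R$ about $x^k$. The integrands are nonnegative. Since the level sets are nested, their sum on this larger ball is at most
$$\operatorname{dist}(y,X^l)-\operatorname{dist}(y,X^k)\le\|y-x^l\|\le4R.$$
So each group contributes at most $C2^i$ to $\sum_JG_i(J)$, and
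$$\sum_{J\in\mathcal F_j}G_i(J)\le CN_j2^{-i(q-1)}.$$
Since $q>1$, we may sum over $i$. Adding (3.11) and averaging over $\mathcal F_j$, we find $J_j=[k_j,l_j]\in\mathcal F_j$ such that
$$\frac{\omega(J_j)}{t_j^\nu}+\sum_{i\ge3,\ 2^{iq}\le N_j}G_i(J_j)\le C. \tag{3.12}$$

The windows $J_j$ satisfy (i)–(iii) of Lemma 3. To verify (iv), let
$$K_j=(X^{k_j}-x^{k_j})/t_j,\qquad K_j'=(X^{l_j}-x^{k_j})/t_j.$$
Both sets meet the ball of radius $8$ about the origin. Along a subsequence, their distance functions converge locally uniformly to those of nonempty closed convex sets $K\supseteq K'$ [RoW98, Ch. 4]. We have $G_i(J_j)=G(K_j,K_j';0,2^i)$ and $N_j\to\infty$, so (3.12) gives
$$\sum_{i\ge3}G(K,K';0,2^i)\le C.$$
By Lemma 4, $K=K'$. For $r\in J_j$, the points $(x^r-x^{k_j})/t_j$ lie in $K_j$ and have norm at most $8$. Their distances to $K_j'$ therefore tend to zero uniformly. This is (iv), and Lemma 3 is contradicted. Q.E.D.

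**Lemma 6** Every admissible window satisfies $\omega(I)\le C\rho(I)^\nu$.

**Proof:** Let $I=[k,l]$ and
$$S=\sum_{r=k}^{l-1}\theta^r(f(x^r)-f(x^l))=\sum_{k\le r\le m<l}\theta^r\Delta_m.$$
Fix $t>0$. For each integer $i$, let $Z_i$ be the set of $r\in[k,l-1]$ with $e_r\ge t$ and $2^i\le\theta^r<2^{i+1}$. For $r,m\in Z_i$, (3.1) gives
$$\theta^r\Delta_m\ge\tfrac12\theta^m\Delta_m\ge c\,t^{2q}2^{\varepsilon|i|}.$$
Hence $S\ge c\,|Z_i|^2t^{2q}2^{\varepsilon|i|}$. Solving for $|Z_i|$ and summing over $i$, we get $M_I(t)\le C\sqrt S\,t^{-q}$. Thus $H(I)\le C\sqrt S$.

Apply Lemma 2 with $z=x^l$. Its first term is at least $-L(\operatorname{diam}I)^2\ge-L\omega(I)^{2/\nu}$. Outside the linear case we also have
$$R\le\operatorname{diam}I\le3^\kappa(\operatorname{diam}I)^{1-\kappa}\le3^\kappa\omega(I)^{(1-\kappa)/\nu}.$$
In all cases, therefore, $S\le C\omega(I)^{2/\nu}$, and so $H(I)\le C\omega(I)^{1/\nu}$.

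Put $Y=\omega(I)/\rho(I)^\nu$. By (3.6) and Lemma 5,
$$Y\le C\big(1+H(I)\rho(I)^{-q}\big)\le C\big(1+Y^{1/\nu}\rho(I)^{1-q}\big)\le C(1+Y^{1/\nu}).$$
Since $Y$ is finite and $\nu>1$, it is bounded independently of $I$. Q.E.D.

**Proof of Proposition 1:** Let $X^*$ denote the set of optimal solutions. It is contained in every $X^l$.

(a) Let $\bar x$ be a limit point, and take $B=\{x\in X\mid\|x-\bar x\|\le3\}$. Choose $k_j\to\infty$ with $x^{k_j}\to\bar x$. Along this subsequence $a_r$ and $d^r$ tend to zero by Lemma 1, so (3.4) and the continuity of $W$ show that $\bar x\in X^*$. Since $f(x^r)\downarrow f(\bar x)$, all limit points lie in $X^*$.

Suppose $x^r\not\to\bar x$. Choose $t\in(0,1/2]$ such that $\|x^r-\bar x\|>2t$ infinitely often. For large $j$, let $l_j$ be the first index after $k_j$ with $\|x^{l_j}-x^{k_j}\|\ge t$. Steps from points of $B$ tend to zero, so the windows $[k_j,l_j]$ are eventually admissible and satisfy (i) and (iii) of Lemma 3 with $t_j=t$. Lemma 6 gives (ii). Condition (iv) holds because these iterates are bounded and all their limit points lie in $X^*$. This contradiction proves that $x^r\to\bar x$.

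All sufficiently late windows are now admissible, with $\omega(I)\le C$. By (3.6) and superadditivity, the sequence has finite $\nu$-variation. The exponent $\nu\in(q^*,1+\kappa)$ was arbitrary, and the assertion for larger exponents follows.

(b) Take $B=X^1$, and suppose that $f(z)<f_\infty=\lim f(x^r)$ for some $z\in X$. By (a), $\|x^r\|\to\infty$. Let $k_1=r_0$, and let $k_{j+1}$ be the first index after $k_j$ with $\|x^{k_{j+1}}-x^{k_j}\|\ge1$. The windows $I_j=[k_j,k_{j+1}]$ are admissible and satisfy (i)–(iii) with $t_j=1$. Moreover, $\|x^r-z\|\le Cj$ for $r\in I_j$.

The decrements $D_j=f(x^{k_j})-f(x^{k_{j+1}})$ are summable, so $jD_j\to0$ along a subsequence. Convexity of $f$ on the segment from $x^r$ to $z$ gives
$$\operatorname{dist}(x^r,X^{k_{j+1}})\le\frac{D_j\|x^r-z\|}{f_\infty-f(z)}\le CjD_j,\qquad\forall r\in I_j.$$
So (iv) holds along that subsequence, contradicting Lemma 3.

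(c) Take $B=X^1$ and $z\in X^*$. By (a), it suffices to exclude $\|x^r\|\to\infty$. Suppose this occurs. Every limit point of $(x^r-z)/\|x^r-z\|$ is a direction of recession of $X^1$, and hence of $X^*$ [Roc70, Theorem 8.7]. Therefore $\operatorname{dist}(x^r,X^*)=o(\|x^r-z\|)$.

For large $j$, let $t_j=\|x^j-z\|$, and let $l_j$ be the first index after $j$ with $\|x^{l_j}-x^j\|\ge t_j$. The window $[j,l_j]$ is admissible, because we are in the linear case. Its diameter, and the distances from its iterates to $z$, are at most $2t_j+1$. Conditions (i), (iii) and (iv) follow, and Lemma 6 gives (ii). This again contradicts Lemma 3. Q.E.D.

## 4. Sharpness of the Threshold

We now show that neither the threshold (1.1) nor the exponent $q^*$ can be improved in general. As in [Gon00] and [BoP22], the iterates will turn around a square. Here the square shrinks, and the turning drives a slow drift in two further coordinates.

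**Proposition 2** Let $X=\Re^4$, $\bar\theta=1$ and $\gamma,\eta\in(0,1]$. In each case below there exist:

- a convex $f$ with bounded level sets and globally $\eta$-Hölder gradient;
- a function $W(y,x)=Q(x)y$, where $Q(x)$ is symmetric, $\|Q(x)-\mathrm{Id}\|\le1/2$, and $Q$ is globally $\kappa$-Hölder;
- a starting point from which every line search of the Limited NPPD algorithm has a unique solution;

such that the stated conclusion holds.

(a) If $\kappa\in(0,1]$ and $\gamma\eta(1+2\kappa)<1$, the limit points of the iterates form a circle.

(b) If $\kappa=1$ and $\gamma\eta\le1/3$, the same is true with $Q(x)\equiv\mathrm{Id}$.

(c) If $1/3<\gamma\eta<1$, $\kappa=\min\{1,1/(\gamma\eta)-1\}$ and $1\le\nu<q^*$, then (1.1) holds and the iterates converge, but $\sum_r\|x^{r+1}-x^r\|^\nu=\infty$.

We use the following extension theorem [ALM18, Theorem 4.11]. Suppose that points $x^r$, vectors $g^r$ and numbers $F_r$ satisfy
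$$F_j-F_r-\langle g^r,x^j-x^r\rangle\ge c\|g^j-g^r\|^{1+1/\eta},\qquad\forall j,r. \tag{4.1}$$
Then some convex function $f$ on the whole space, with globally $\eta$-Hölder gradient, satisfies $f(x^r)=F_r$ and $\nabla f(x^r)=g^r$ for all $r$. If the points are bounded, we can make the level sets bounded by adding $\max\{0,\|x\|-R\}^{1+\eta}$ with $R$ large.

Identify $\Re^4$ with $\mathbb C\times\mathbb C$, and let $i$ now denote the imaginary unit. Put $p=1/(\gamma\eta)$, $m=1/\gamma-1$ and $b_r=r^{-\beta}$, with $\beta\in(0,1)$ to be chosen. The index $r$ starts from a sufficiently large integer. Our data have the form
$$x^r=\big(i^r(b_r+i\hat b_r),\,w_r\big),\qquad g^r=(i^r\Gamma_r,\,T_r),$$
where $\hat b_r$ and $\Gamma_r$ are real.

**Lemma 7** Suppose that, for all $j$ and $r$,
$$0\le\hat b_r\le b_r-cb_r^p,\qquad cb_r^{1/\gamma}\le\Gamma_r\le Cb_r^{1/\gamma},\qquad|T_j-T_r|\le C|\Gamma_j-\Gamma_r|, \tag{4.2}$$
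$$F_j-F_r-\Gamma_r(b_j-b_r)-\langle T_r,w_j-w_r\rangle\ge c(\Gamma_j-\Gamma_r)^2. \tag{4.3}$$
Then (4.1) holds.

**Proof:** The left side of (4.1) equals the left side of (4.3) plus
$$\Gamma_r\big(b_j-\operatorname{Re}[i^{j-r}(b_j+i\hat b_j)]\big).$$
If $j\equiv r\pmod4$, this term vanishes and $\|g^j-g^r\|\le C|\Gamma_j-\Gamma_r|\le C$. Then (4.1) follows because $1+1/\eta\ge2$.

Otherwise, this term is at least $c\Gamma_rb_j^p\ge c\Gamma_r\Gamma_j^{1/\eta}$, and $\|g^j-g^r\|\le C\max\{\Gamma_j,\Gamma_r\}$. If $\Gamma_j/\Gamma_r\in[1/2,2]$, this term suffices for (4.1). If not, the right side of (4.3) suffices. Q.E.D.

**Proof of Proposition 2:** Write
$$u^r=x^r-x^{r+1}=\big(i^r[b_r+\hat b_{r+1}+i(\hat b_r-b_{r+1})],\ w_r-w_{r+1}\big).$$
Besides (4.2) and (4.3), we shall arrange that $\|u^r\|\le1$ and
$$g^r=\|u^r\|^mQ(x^r)u^r,\qquad\langle g^{r+1},u^r\rangle>0. \tag{4.4}$$
At $x^r$ the algorithm then computes $d^r=-\|u^r\|^mu^r$. The largest stepsize allowed by (2.3) is $\|d^r\|^{\gamma-1}=\|u^r\|^{-m}$, and it leads to $x^{r+1}$. By (4.4), the derivative along $d^r$ is still negative there. So $x^{r+1}$ is the unique result of the line search.

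Apart from the factor $i^r$, all data below are smooth functions of a real variable $r$. We write $\phi=O_1(\psi)$ when $|\phi|+r|\phi'|\le C\psi$ for large $r$.

*Parts (a) and (c).* In (a) we have $p>1+2\kappa$. Take $\beta=1/(1+\kappa)$, choose $\delta\in(0,1)$ with $(2+2\delta)/\beta-1\le p$, and let
$$\hat b_r=b_r-r^{\beta-2-2\delta},\qquad w_r=(1+r^{-\delta})e^{i\log r},\qquad\tau_r=r^{-1}e^{i\log r}.$$
In (c) we have $1<p<3$ and $1+2\kappa=\min\{3,2p-1\}>p$, so (1.1) holds. Choose $\delta>0$ so small that $\beta=(1+\delta)/q^*$ satisfies $\beta\nu<1$, and let
$$\hat b_r=b_r-\tfrac14\delta^2b_r^p,\qquad w_r=r^{-\delta},\qquad\tau_r=\delta r^{-1-\delta}.$$
In both cases let $\Gamma_r=(2b_r)^{1/\gamma}$ and $T_r=(2b_r)^m\tau_r$. Since $|T'|\le Cr^{-\beta m-2}\le C|\Gamma'|$ and $\Gamma$ is monotone, (4.2) holds.

We have $\Gamma_r=\varphi'(b_r)$ for a convex function $\varphi$ whose derivative is Lipschitz on $[0,1]$. Also $T_r=\nabla\Phi(w_r)$ for a convex function $\Phi$. Indeed, $\Phi$ is a positive multiple of a power, with exponent greater than one, of $\max\{0,|w|-1\}$ in (a) and of $|w|$ in (c). Thus (4.3) holds with $F_r=\varphi(b_r)+\Phi(w_r)$.

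Next,
$$(2b_{r+1})^{-m}\langle g^{r+1},u^r\rangle\ge-2b_r(b_r-\hat b_r)+\langle\tau_{r+1},w_r-w_{r+1}\rangle.$$
In (a) the right side is $-2r^{-2-2\delta}+(\delta+o(1))r^{-2-\delta}$. In (c) it is $(\delta^2/2+o(1))r^{-2-2\delta}$. Both are eventually positive.

It remains to construct $Q$. Let $U$ be the rotation $(z,w)\mapsto(iz,w)$, and write $u^r=U^r\hat u(r)$. We claim that
$$\hat u(r)-(2b_r,\tau_r)=O_1(b_r^{1+\kappa}),\qquad|\tau_r|^2=O_1(b_r^{2+\kappa}). \tag{4.5}$$
In (a), $b_r^{1+\kappa}=1/r$, and each of $b_r-b_{r+1}$, $b_r-\hat b_r$, $w_r-w_{r+1}$ and $\tau_r$ is $O_1(1/r)$. In (c), $b_r-b_{r+1}$ and $w_r-w_{r+1}-\tau_r$ are $O_1(b_r^2)$, while $b_r-\hat b_r=O_1(b_r^p)$ and $|\tau_r|^2=\delta^2b_r^{1+p}$, with $p\ge1+\kappa$. This proves (4.5).

It follows that $\|\hat u\|=2b_r(1+O_1(b_r^\kappa))$, and hence
$$h(r):=(2b_r/\|\hat u\|)^m(2b_r,\tau_r)-\hat u=O_1(b_r^{1+\kappa}).$$
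Consider the real symmetric matrix given by Powell's secant formula,
$$\hat E(r)=\frac{h\hat u^T+\hat uh^T}{\|\hat u\|^2}-\frac{\langle h,\hat u\rangle\,\hat u\hat u^T}{\|\hat u\|^4}.$$
It satisfies $\hat E\hat u=h$ and $\hat E=O_1(b_r^\kappa)$. With $E^r=U^r\hat E(r)U^{-r}$, the equality in (4.4) holds for $Q(x^r)=\mathrm{Id}+E^r$.

If $j\equiv r\pmod4$, integrating the bound on $\hat E'$ gives
$$\|E^j-E^r\|\le C|b_j^\kappa-b_r^\kappa|\le C\|x^j-x^r\|^\kappa.$$
If $j\not\equiv r\pmod 4$, then $\|x^j-x^r\|\ge c\max\{b_j,b_r\}$, because $\hat b_r/b_r\to1$. So again $\|E^j-E^r\|\le C\|x^j-x^r\|^\kappa$. Start the index so late that all entries of all $E^r$ lie in $[-1/8,1/8]$. Extend each entry to a $\kappa$-Hölder function on $\Re^4$ by McShane's theorem [McS34], keeping symmetry, and truncate it to this interval. This defines $Q-\mathrm{Id}$.

In (a), the limit points of $\{x^r\}$ are exactly the points $(0,w)$ with $|w|=1$. In (c), $x^r\to0$ and $\|u^r\|\ge cr^{-\beta}$, so $\sum\|u^r\|^\nu=\infty$.

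*Part (b).* Now $p\ge3$. Take $\beta=1/2$, $\hat b_r=b_{r+1}$ and $w_r=\mu e^{i\log r}$, with $\mu\in(0,1]$ small. Let $Q\equiv\mathrm{Id}$ and $g^r=\|u^r\|^mu^r$, that is,
$$\Gamma_r=\|u^r\|^m(b_r+b_{r+2}),\qquad T_r=\|u^r\|^m(w_r-w_{r+1}).$$
The first components of $u^r$ and $u^{r+1}$ are orthogonal. Their second components make an acute angle for large $r$. Hence (4.4) holds.

We have $b_r-\hat b_r\ge cb_r^3\ge cb_r^p$. Also $\Gamma_r=(2b_r)^{1/\gamma}(1+O_1(1/r))$ and $T_r=O_1(\mu b_r^m/r)$. With constants independent of $\mu$, it follows that
$$\Gamma'<0,\qquad|\Gamma'|\le C|b'|,\qquad|T'|\le C\mu b\,|\Gamma'|.$$
This proves (4.2). Define $F$ by $F'=\Gamma b'+\langle T,w'\rangle$. The left side of (4.3) then equals
$$\int_r^j\big[\Gamma'_t(b_j-b_t)+\langle T'_t,w_j-w_t\rangle\big]\,dt.$$
The first term contributes nonnegatively, whether $j>r$ or $j<r$. Moreover,
$$|w_j-w_t|\le\mu\min\{2,|\log(j/t)|\}\le C\mu|b_j-b_t|/b_t.$$
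For small $\mu$, the second term is therefore at most half the first in absolute value. Since $|b_j-b_t|\ge c|\Gamma_j-\Gamma_t|$, the integral is at least $c(\Gamma_j-\Gamma_r)^2$. This is (4.3). The limit points are the points $(0,w)$ with $|w|=\mu$. Q.E.D.

## 5. Applications

In each example, $f$ satisfies Assumption A(a) and the line search is limited by (2.3).

**Example 1 (Jacobi Decomposition)** Let $X=X_1\times\cdots\times X_m$, and let $f$ be convex on $\Re^n$ with a locally $\kappa$-Hölder Hessian. For $\mu>0$, take
$$W_i(y,x)=\nabla_if(x_1,\dots,x_{i-1},y_i,x_{i+1},\dots,x_m)+\mu(y_i-x_i).$$
This is the regularized form of the method of [FeM88] considered in [Tse91], and (2.2) splits into $m$ independent problems. Assumption B holds with $\eta=1$ and with $Q(x)$ equal to $\mu\,\mathrm{Id}$ plus the block diagonal part of $\nabla^2f(x)$. If $\gamma>1/(1+2\kappa)$, any sequence of iterates with a limit point converges to an optimal solution. The same holds for the regularized Newton choice $W(y,x)=(\nabla^2f(x)+\mu\,\mathrm{Id})y$.

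**Example 2 (Matrix Splitting)** Let $W(y,x)=Qy$, where $Q$ is positive definite and possibly nonsymmetric. A triangular $Q$ on $X=\Re^n_+$ gives the GP-SOR iteration of [MaD88], here applied to a cost that need not be quadratic. Suppose that $\nabla f$ is globally $\eta$-Hölder and $\gamma\eta>1/3$. By Proposition 1(c), the iterates converge whenever an optimal solution exists. By Proposition 2(b), the condition $\gamma\eta>1/3$ cannot be weakened for this class of methods.

**Example 3 (Dual Gradient Method)** Consider minimizing a closed proper function $\phi(u)$ subject to $Eu\ge b$, where $\phi$ is uniformly convex with modulus $ct^\lambda$ and $2\le\lambda<4$. The dual cost $f(x)=\phi^*(E^Tx)-\langle b,x\rangle$ on $\Re^n_+$ has a globally Hölder gradient with exponent $1/(\lambda-1)$ [Zal02, §3.5]. Apply the method of Example 2 with $\gamma>(\lambda-1)/3$. If the dual problem has an optimal solution, the multipliers themselves converge to one. By comparison, [Tse91, Proposition 4] treats $\lambda=2$ and concerns the primal sequence.

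## 6. Extensions

The line search need not be exact. Its optimality was used only to obtain (3.5) and the monotonicity of the costs. Proposition 1 therefore holds for any stepsize satisfying (2.3) that achieves a fixed positive fraction of the largest decrease available under (2.3).

Proposition 1 also holds for $W(y,x)=\nabla h(y)+W_0(y,x)$, where $h$ and $f-h$ are convex and continuously differentiable and the hypotheses previously imposed on $W$ are imposed on $W_0$. This covers the proximal and splitting choices in [Tse91, Examples 1 and 2]. To see this, put $v=W_0(y,x)-W_0(x,x)$. Inequality (3.3) follows from the monotonicity of $\nabla h$. From (2.2) and convexity,
$$\langle v,y-z\rangle\le h(z)-h(y)+(f-h)(z)-(f-h)(x)-\langle\nabla(f-h)(x),d\rangle\le f(z)-f(x)+a.$$
This gives (3.4), and the remaining arguments are unchanged.

Three questions are not settled here. The first is the boundary case $\gamma\eta(1+2\kappa)=1$ with $\kappa<1$. The second is whether Proposition 1(c) extends beyond the linear case. The third is the corresponding threshold for the Gauss–Seidel version of the algorithm, in which the blocks receive different stepsizes.
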